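# A Short Proof of the Stability of Space-Time Graph Neural Networks to Stochastic Graph Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space-time graph neural networks (ST-GNNs) process signals that evolve over networks with delayed communication. A theorem of Hadou, Kanatsoulis and Ribeiro states that the mean squared change in their output under random link failures is at most linear in the failure probability, up to a second-order remainder. We give a short, self-contained proof. Telescoping a filter around the mean graph splits its error into orthogonal terms, each of which is bounded by a product of operator norms. The argument also makes the remainder explicit, gives a constant that is bounded independently of the graph size, and allows correlated failures within each graph.

**Index Terms:** ST-GNNs, stability analysis, random edge sampling, martingale differences

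## 1. Introduction

A graph neural network (GNN) is stable when a small change in its graph causes only a small change in its output [1]. This property matters in distributed systems, where a model is trained on one graph and executed over links that fail at random. For time-invariant signals, Gao, Isufi and Ribeiro bounded the resulting mean squared error to first order in the failure probability [2]. Hadou, Kanatsoulis and Ribeiro stated the corresponding bounds for space-time graph filters (STGFs) and ST-GNNs [3].

The proofs in [3] are deferred to an extended version, which we are not aware of having appeared. The closest available argument is therefore that of [2]. It writes each random shift as the nominal shift plus an error and expands the products inside a trace. Since these errors are not centered, the expansion contains cross terms and higher-order terms that need their own estimates. A further lemma bounds the leading term through an eigenvector expansion.

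In this paper we avoid that expansion by telescoping around the *mean* shift, so that all cross terms vanish. We then need the smoothness assumption only with its first frequency vector fixed at the largest eigenvalue, where it directly bounds the remaining terms.

The tools are known. The mean of a random graph filter was identified in [4], and its bias and variance were studied in [4], [5], [6]. Our telescoping sum is the standard martingale decomposition of a random matrix product [7], [8]. The passage from filters to networks is the usual layer recursion [1], [2]. Our contributions are the following.

**(C1)** We prove both stability theorems of [3] from one identity and one elementary moment bound, without using any result of [2] or [3].

**(C2)** The same proof replaces the factor $\alpha N$ of [3] by $\min\{K,N\}$, where $N$ is the graph size, $K$ is the filter order and $\alpha\ge1$. It gives an explicit bound for every failure probability.

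**(C3)** We spell out two conventions that [3] leaves implicit: $\sigma(0)=0$, and the frequency range in the unit-norm condition. Examples show that the network theorem is false without them.

The proofs are in the appendices and do not depend on the examples.

## 2. Space-Time Graph Neural Networks

Let $\mathcal G$ be an undirected graph with $N$ nodes and at least one edge. Its graph shift operator (GSO) $S$ is its adjacency matrix or its Laplacian. A space-time signal is a matrix $X\in\mathbb R^{N\times T}$, and $C$ is the $T\times T$ cyclic time shift. An STGF with real coefficients $h_0,\dots,h_K$ outputs

$$Y=\sum_{k=0}^K h_k S^k X C^k. \tag{1}$$

An ST-GNN with $L$ layers and $F$ features maps $X=X_0=(X_0^1,\dots,X_0^F)$ to $\Phi=X_L$ through

$$X_l^f=\sigma\Big(\sum_{g=1}^F\sum_{k=0}^K h_{kl}^{fg}\,S^k X_{l-1}^g C^k\Big). \tag{2}$$

We write $\|\cdot\|$ for the Euclidean norm of all entries of an array, which is the Frobenius norm for matrices. We write $\|\cdot\|_{\rm op}$ for the operator norm.

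Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $S$, and let $\Lambda$ be the smallest interval containing them and $0$. The number $\rho=\|S\|_{\rm op}$ is the largest eigenvalue, because $S$ is either entrywise nonnegative or positive semidefinite.

## 3. Generalized Space-Time GNNs

When the graph changes between hops, the filter meets a sequence of GSOs $S_1,\dots,S_K$. With $S_{k:0}=S_k\cdots S_1$ and $S_{0:0}=I$, its output becomes

$$\tilde Y=\sum_{k=0}^K h_k S_{k:0} X C^k. \tag{3}$$

Replacing $S^k$ by $S_{k:0}$ in (2) defines the generalized ST-GNN of [3]. It has input $\tilde X_0=X$, layers $\tilde X_l$ and output $\tilde\Phi=\tilde X_L$.

The generalized frequency response of (3) is, by definition,

$$h(\boldsymbol\lambda,\omega)=\sum_{k=0}^K h_k e^{jk\omega}\lambda_1\cdots\lambda_k .$$

For two frequency vectors $\boldsymbol\lambda_1,\boldsymbol\lambda_2$, the Lipschitz gradient $\nabla h(\boldsymbol\lambda_{1,2},\omega)$ has $r$-th entry $\partial h/\partial\lambda_r$. This derivative is evaluated with the first $r$ coordinates taken from $\boldsymbol\lambda_1$ and the others from $\boldsymbol\lambda_2$. Explicitly,

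$$[\nabla h(\boldsymbol\lambda_{1,2},\omega)]_r=\lambda_{1,1}\cdots\lambda_{1,r-1}\sum_{k=r}^K h_ke^{jk\omega}\lambda_{2,r+1}\cdots\lambda_{2,k}, \tag{4}$$

where empty products equal $1$.

## 4. Stability to Stochastic Graph Perturbations

To compare the two architectures, we first fix the model of link failures.

**Definition 1 (Random edge sampling [4]).** A realization of $\mathrm{RES}(\mathcal G,p)$ retains each edge of $\mathcal G$ with probability $p$. From now on, $S_1,\dots,S_K$ are the GSOs of independent realizations, and $q=1-p$.

Edges within one realization may be dependent. The next lemma contains all that we need about a single realization.

**Lemma 1.** *We have $\mathbb E S_r=pS$ and $\|S_r\|_{\rm op}\le\rho$. For every fixed $z\in\mathbb C^N$,*

$$\mathbb E\|(S_r-pS)z\|^2\le q\rho^2\|z\|^2 .$$

The proof is in Appendix A. The filters are subject to the smoothness condition of [3].

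**Assumption 1 (Generalized integral Lipschitz filter).** For all $\boldsymbol\lambda_1,\boldsymbol\lambda_2\in\Lambda^K$ and all $\omega$,

$$\|\nabla h(\boldsymbol\lambda_{1,2},\omega)\|\le C_L,\qquad \|\boldsymbol\lambda_1\odot\nabla h(\boldsymbol\lambda_{1,2},\omega)\|\le C_L, \tag{5}$$

where $\odot$ is the entrywise product.

No frequency range is specified in [3], and using $\Lambda$ asks no more than imposing (5) at graph eigenvalues. Indeed, both vectors in (5) are affine in each frequency separately, so their norms are largest when every frequency is an endpoint of $\Lambda$. Each endpoint is an eigenvalue of $S$ or of the GSO of the edgeless subgraph.

**Theorem 1 (STGF stability).** *Under Assumption 1, for every $p\in[0,1]$,*

$$\mathbb E\|\tilde Y-Y\|^2\le\varepsilon^2\|X\|^2,\qquad \varepsilon^2:=C_L^2\big(\min\{K,N\}\,q+Kq^2\big). \tag{6}$$

The proof is in Appendix B. The two terms of $\varepsilon^2$ bound the variance and the squared bias, respectively.

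Let $\alpha$ be the maximum degree for the adjacency matrix and $2$ for the Laplacian. Since $\min\{K,N\}\le\alpha N$, (6) implies the bound $\alpha NC_L^2(1-p)\|X\|^2+\mathcal O((1-p)^2)$ of [3, Theorem 1].

For networks, we also need to control the activation and the gain of the filters.

**Assumption 2.** The activation satisfies $\|\sigma(x_1)-\sigma(x_2)\|\le C_\sigma\|x_1-x_2\|$ for all $x_1,x_2$, and $\sigma(0)=0$.

A filter has *unit norm* if $|h(\boldsymbol\lambda,\omega)|\le1$ for all $\omega$ and all frequencies up to the spectral radius, that is, for $\boldsymbol\lambda\in[-\rho,\rho]^K$. Neither this range nor $\sigma(0)=0$ is written out in [3]. The latter is explicit in [5] and holds for ReLU and tanh, the two activations named in [3]. Section 5 examines both conventions.

**Theorem 2 (ST-GNN stability).** *Suppose that every filter has unit norm and satisfies Assumption 1, and that $\sigma$ satisfies Assumption 2. Then, for every $p\in[0,1]$,*

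$$\mathbb E\|\tilde\Phi-\Phi\|^2\le L^2(C_\sigma F)^{2L}\varepsilon^2\|X\|^2. \tag{7}$$

*In particular,*

$$\mathbb E\|\tilde\Phi-\Phi\|^2\le\alpha NL^2C_L^2C_\sigma^{2L}F^{2L}(1-p)\|X\|^2+\mathcal O\big((1-p)^2\big). \tag{8}$$

The proof is in Appendix C. Inequality (8) is [3, Theorem 2]. The unit-norm condition is used only to show that the maps (1) and (3) do not increase norms. The theorem therefore also holds if "unit norm" is read as a bound on the operator norms of these maps.

## 5. Examples

We now test the constant in (6) and the two conventions. Throughout, $T=F=1$ and edges fail independently.

**The first-order coefficient is attained.** Let $S$ be the adjacency matrix of a single edge, with $K=1$, $h_0=0$ and $h_1=1$. The filter has unit norm, $C_L=1$, and $\mathbb E\|\tilde Y-Y\|^2=q\|X\|^2$.

**The condition $\sigma(0)=0$ cannot be dropped.** Use this filter in two layers, with $X=0$ and the entrywise activation $\sigma(t)=t+1$. Then $\tilde\Phi-\Phi=(S_1-S)\mathbf 1$. The left side of (8) equals $2q$, while the right side is $\mathcal O(q^2)$.

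**The unit-norm range cannot be reduced to $\Lambda$.** Let $S$ be the Laplacian of the path $1-2-3$. Its eigenvalues are $0,1,3$, so $\Lambda=[0,3]$. Put

$$a=\sum_{k=1}^K\frac1k,\qquad h_0=\frac{a}{a+5},\qquad h_k=-\frac{3^{-k}}{k(a+5)}\quad(k\ge1).$$

We first check that $|h|\le1$ on $\Lambda^K$. As before, it suffices to check the vertices of this cube. There $h=(a-\sum_{k=1}^m e^{jk\omega}/k)/(a+5)$ for some $0\le m\le K$.

Let $|\omega|\le\pi$. Replacing $e^{jk\omega}$ by $1$ in the terms with $k|\omega|\le1$ changes the sum by at most $1$. By summation by parts, the remaining terms, if any, have a sum of modulus at most $|\omega|/|\sin(\omega/2)|\le\pi$. The whole sum is thus within $1+\pi<5$ of $[0,a]$, which gives $|h|\le1$.

Now consider the event that the only failure is that of edge $\{2,3\}$ at the first hop. It has probability $qp^{2K-1}$. On this event the filter matrix is

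$$M_K=h_0I-\frac1{a+5}\sum_{k=1}^K\frac1k\Big(\frac S3\Big)^{k-1}\frac{S_1}3\ \longrightarrow\ I-\frac13vv^\top S_1\qquad(K\to\infty),$$

where $v=(1,-2,1)^\top/\sqrt6$ is the top eigenvector of $S$. The limit maps $x=(1,0,-1)^\top$ to $x-\frac16(1,-2,1)^\top$, whose squared norm is $\|x\|^2+\frac16$. We may therefore fix $K$ with $\theta=\|M_Kx\|/\|x\|>1$. Assumption 1 holds for this filter with some finite $C_L$.

Let $\sigma$ be an orthogonal map that sends $M_Kx$ to $\theta x$. It satisfies Assumption 2 with $C_\sigma=1$. Use this filter and activation in all $L$ layers, with input $x$. Then $\|\Phi\|\le\|x\|$, whereas $\tilde\Phi=\theta^Lx$ on the event above. Letting $q\to0$ in (8) would give $(\theta^L-1)^2\le6L^2C_L^2$, which is false for large $L$.

This activation is allowed by the hypotheses of [3], but it does not act entrywise. We do not decide whether the range can be reduced when only entrywise activations are allowed.

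## 6. Conclusions

The stability of STGFs to random edge sampling follows from one orthogonal decomposition around the mean graph. The stability of ST-GNNs then follows from a scalar recursion. For a fixed architecture and fixed Lipschitz constants, the resulting error bound is uniform over all graphs. It requires independence between hops, but none between the links used at the same hop.

## Appendix A. Proof of Lemma 1

The GSO is a sum of contributions from individual edges, so $\mathbb ES_r=pS$. Let $D=S-S_r$ be the GSO of the dropped edges. Then $\mathbb ED=qS$ and $S_r-pS=\mathbb ED-D$. A variance is at most the corresponding second moment, so

$$\mathbb E\|(S_r-pS)z\|^2\le\mathbb E\|Dz\|^2\le\|\mathbb E[D^2]\|_{\rm op}\|z\|^2 .$$

- For the adjacency matrix, $S_r$ and $D$ lie between $0$ and $S$ entrywise. Hence $0\le\mathbb E[D^2]\le\mathbb E[D]\,S=qS^2$ entrywise.
- For the Laplacian, $S_r$ and $D$ lie between $0$ and $S$ in the semidefinite order. Hence $0\preceq\mathbb E[D^2]\preceq\rho\,\mathbb ED=q\rho S$.

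In either order, the operator norm is monotone on nonnegative matrices. Thus $\|S_r\|_{\rm op}\le\rho$ and $\|\mathbb E[D^2]\|_{\rm op}\le q\rho^2$. ∎

## Appendix B. Proof of Theorem 1

The matrix $C$ is unitary, so it has an orthonormal basis of eigenvectors. Fix one of them, with $Cu=e^{j\omega}u$, and put $x=Xu$. It suffices to prove $\mathbb E\|(\tilde Y-Y)u\|^2\le\varepsilon^2\|x\|^2$ and then sum over the basis.

Define the tails of the filter by

$$g_r(\mu)=\sum_{k=r}^Kh_ke^{jk\omega}\mu^{k-r},\qquad 0\le r\le K,$$

so that $Yu=g_0(S)x$. By (4), the second condition in (5) at $\boldsymbol\lambda_1=\rho\mathbf 1$ and $\boldsymbol\lambda_2=p\mu_i\mathbf 1$ reads

$$\sum_{r=1}^K\rho^{2r}|g_r(p\mu_i)|^2\le C_L^2,\qquad i=1,\dots,N. \tag{9}$$

**Decomposition.** Start from the telescoping identity

$$S_{k:0}-(pS)^k=\sum_{r=1}^k(pS)^{k-r}(S_r-pS)S_{r-1:0}. \tag{10}$$

Multiplying by $h_ke^{jk\omega}$, summing over $k$ and applying the result to $x$ gives

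$$(\tilde Y-Y)u=\underbrace{\big(g_0(pS)-g_0(S)\big)x}_{b}+\sum_{r=1}^K\underbrace{g_r(pS)(S_r-pS)S_{r-1:0}\,x}_{d_r}.$$

Given $S_1,\dots,S_{r-1}$, the vectors $b,d_1,\dots,d_{r-1}$ are fixed and $d_r$ has mean zero. All cross terms therefore vanish in expectation:

$$\mathbb E\|(\tilde Y-Y)u\|^2=\|b\|^2+\sum_{r=1}^K\mathbb E\|d_r\|^2. \tag{11}$$

**Variance.** Apply Lemma 1 conditionally to $z=S_{r-1:0}x$, whose norm is at most $\rho^{r-1}\|x\|$. Since $\|g_r(pS)\|_{\rm op}=\max_i|g_r(p\mu_i)|$,

$$\sum_{r=1}^K\mathbb E\|d_r\|^2\le q\|x\|^2\sum_{r=1}^K\max_i\rho^{2r}|g_r(p\mu_i)|^2\le q\min\{K,N\}\,C_L^2\|x\|^2 .$$

The last step uses (9) in two ways. Each of the $K$ maxima is at most $C_L^2$. Alternatively, replacing each maximum by a sum over $i$ gives a total of at most $NC_L^2$.

**Bias.** Identity (10), with $S$ and every $S_r$ replaced by the scalar $\mu_i$, gives

$$g_0(\mu_i)-g_0(p\mu_i)=q\sum_{r=1}^K\mu_i^r\,g_r(p\mu_i).$$

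Since $|\mu_i|\le\rho$, the Cauchy–Schwarz inequality and (9) yield $\|b\|^2\le Kq^2C_L^2\|x\|^2$.

Substituting both estimates into (11) proves (6). ∎

## Appendix C. Proof of Theorem 2

For a unit-norm filter, write $h_k=s_k|h_k|$ with $s_k=\pm1$. Evaluating $h$ at $\omega=0$ and $\lambda_k=\rho s_{k-1}s_k$ shows that $\sum_k|h_k|\rho^k\le1$. By Lemma 1 and the triangle inequality, neither (1) nor (3) increases norms, whatever the realization.

Write the layers as $X_l=\sigma(H_lX_{l-1})$ and $\tilde X_l=\sigma(\tilde H_l\tilde X_{l-1})$, where $H_l$ and $\tilde H_l$ are $F\times F$ arrays of filters. For any $F\times F$ array $A$ of linear maps, the Cauchy–Schwarz inequality gives $\|AZ\|^2\le F\sum_{f,g}\|A^{fg}Z^g\|^2$. Hence

$$\|H_l\|_{\rm op}\le F,\qquad\|\tilde H_l\|_{\rm op}\le F,\qquad\mathbb E\|(\tilde H_l-H_l)Z\|^2\le F^2\varepsilon^2\|Z\|^2, \tag{12}$$

where the last bound holds for deterministic $Z$ by Theorem 1.

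Put $\kappa=C_\sigma F$. The nominal signals $X_l$ are deterministic, and Assumption 2 gives $\|X_l\|\le\kappa^l\|X\|$. It also gives

$$\|\tilde X_l-X_l\|\le C_\sigma\|\tilde H_l(\tilde X_{l-1}-X_{l-1})\|+C_\sigma\|(\tilde H_l-H_l)X_{l-1}\|.$$

Let $\delta_l=(\mathbb E\|\tilde X_l-X_l\|^2)^{1/2}$. Minkowski's inequality and (12) imply

$$\delta_l\le\kappa\,\delta_{l-1}+\kappa^l\varepsilon\|X\|,\qquad\delta_0=0 .$$

By induction, $\delta_L\le L\kappa^L\varepsilon\|X\|$, which is (7). Finally, (8) follows from $\min\{K,N\}\le\alpha N$. ∎

This argument uses no independence between filters. It applies whether they share one graph sequence, as in [3], or draw separate ones, as in [5].
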